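# The Restricted Inverse Optimal Value Problem on Shortest Path beyond Trees: How Many Rival Paths Must Be Checked Together?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the restricted inverse optimal value problem on shortest path, in which nonnegative edge weights are adjusted within bounds so that a given path $P_0$ becomes shortest with a given length. The known feasibility criterion on trees says, in effect, that the rival paths may be checked one at a time. We determine how many must be checked together on an arbitrary directed or undirected network. Two always suffice. One suffices, for all bounds and lengths, exactly when no two node-disjoint forward detours of $P_0$ interlace. On undirected networks this is a planarity condition. On directed networks it is coNP-complete to decide, even if $P_0$ has three arcs. For $k$ prescribed paths with common ends and a common length, $k+1$ rivals suffice and may be necessary. For the port of a connected binary matroid, two rivals suffice for every prescribed member exactly when the matroid is regular. No constant suffices for spanning trees or for unit-capacity flows of value two.

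**Keywords:** Inverse optimal value problem; Shortest path; Bottleneck Hamming distance; Helly number; Regular matroid

## 1. Introduction

The inverse shortest path problem **(ISP)** of Burton and Toint [2] asks for the cheapest change of edge weights that makes a given path shortest. In the inverse optimal value problem [4], the length of a shortest path is given instead. The restricted inverse optimal value problem on shortest path **(RIOVSP)** prescribes both.

Let $G=(V,E)$ be a directed or undirected graph, let $\mathcal F$ be the family of edge sets of its simple $s$-$t$ paths, and let $P_0\in\mathcal F$. Each edge has a weight $w(e)$, finite bounds $0\le l(e)\le w(e)\le u(e)$ and a cost $c(e)>0$. Write $x(Q):=\sum_{e\in Q}x(e)$. For a value $D\ge 0$, the model is

$$
\textbf{(RIOVSP)}\qquad
\begin{aligned}
\min_x\ \ &\|x-w\|\\
\text{s.t.}\ \ &x(Q)\ge D,\quad Q\in\mathcal F,\\
&x(P_0)=D,\\
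&l\le x\le u.
\end{aligned}
$$

Dropping the equation and requiring $x\ge w$ gives the minimum cost shortest path interdiction problem **(MCSPI)**. Under weighted bottleneck Hamming distance, $\|x-w\|$ is the largest cost of a changed edge, or $0$ if no edge is changed. The root-leaf paths of a tree fit this model once the leaves are merged into $t$.

On trees, Zhang et al. [20] solved (RIOVSP) under weighted $l_1$ norm in $O(n^2)$ time. Zhang, Li and Guan [21] solved it under weighted bottleneck Hamming distance in $O(n\log n)$ time, and the same bound was recently obtained under weighted $l_\infty$ norm [22]. Jia et al. [10] treated linear programs under weighted $l_1$ norm, and Wang et al. [18] treated spanning trees under bottleneck Hamming distance.

The papers on trees share one feasibility criterion. The problem is feasible if and only if

- **(T1)** $l(P_0)\le D\le u(Q)$ for all $Q\in\mathcal F$, and
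- **(T2)** $l(P_0\setminus Q)\le u(Q\setminus P_0)$ for all $Q\in\mathcal F$.

Theorem 1 of [21] is this criterion with the edges above a cost threshold frozen at $w$, and the algorithm there is a search for the threshold.

No condition in the criterion involves two rivals of $P_0$. In the bandwidth pricing application of [21], this means that a provider who can defend the price $D$ against each competing route separately can defend it against all routes with one price list. We ask where this remains true and what replaces it elsewhere.

The question makes sense for any *clutter* $\mathcal F$, that is, a nonempty family of nonempty subsets of a finite set $E$, none containing another. For $\mathcal R\subseteq\mathcal F$, consider the system

$$
S(\mathcal R):\qquad l\le x\le u,\qquad x(P_0)=D,\qquad x(Q)\ge D\quad(Q\in\mathcal R).
$$

The **rival number** $h(P_0)$ is the least integer $h\ge1$ such that, for all $0\le l\le u$ and $D\ge0$, the system $S(\mathcal F)$ is solvable whenever every $S(\mathcal R)$ with $|\mathcal R|\le h$ is solvable. Put $h(\mathcal F):=\max_{P\in\mathcal F}h(P)$. We may always fix $x=u$ outside $P_0$, so Helly's theorem gives $h(P_0)\le|P_0|$.

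Our main result is that for the $s$-$t$ paths of any directed or undirected graph,

$$
h(P_0)=\begin{cases}1,&\text{if }P_0\text{ has no cross},\\ 2,&\text{otherwise}.\end{cases}\tag{1}
$$

A cross is a pair of node-disjoint forward detours whose ends alternate along $P_0$ (Definition 2). Without a cross, the bottleneck optimum is the maximum of three independent optima. With a cross, that formula fails for some data. We also give the rival number, or bounds on it, for cuts, binary clutters, spanning trees and flows. Flow problems were proposed as further research in [21]. Our results are structural and do not improve the running times on trees.

The closest work outside inverse optimization is by Cristi and Schröder [3]. They showed that on series-parallel graphs a toll setter can extract a single follower's whole surplus with nonnegative tolls, and they used a cross to show that this can fail on other graphs. Their argument by maximal tolls and tight detours essentially covers the series-parallel case of (1). Formula (1) concerns an individual path, and its first case includes grids with $P_0$ along the boundary.

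Several of our tools are borrowed. Algorithm 1 is a form of Edmonds' greedy algorithm [5]. Lemma 3 is related to the submodularity results of Gale and Politof [7]; see also [23]. Xu and Zhang [19] connected (ISP) with minimal cuts. Forming two paths from one path and its detours, which underlies Theorem 10, is familiar from toll pricing [14] and path auctions [9].

Section 2 determines when one rival suffices. Section 3 treats several rivals, Section 4 gives two examples, and Section 5 concludes.

## 2. Solve the problem with one rival at a time

A member of $\mathcal F$ of minimum weight is called *shortest*. A *transversal* is a set that meets every member. If $B$ is a minimal transversal and $e\in B$, then some member meets $B$ in $e$ alone. We write $\chi_Q$ for the incidence vector of $Q$.

**Lemma 1.** *For any clutter, (T1) and (T2) hold if and only if $S(\{Q\})$ is solvable for every $Q\in\mathcal F$. Hence the tree criterion is correct for all $l,u,D$ exactly when $h(P_0)=1$.*

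*Proof.* **Necessity.** A solution of $S(\{Q\})$ satisfies $x(P_0)=D\le x(Q)$, and so $x(P_0\setminus Q)\le x(Q\setminus P_0)$. The bounds then give both conditions.

**Sufficiency.** Start with $x=l$ on $P_0$ and $x=u$ elsewhere. Raise the weights continuously to their upper bounds, first on $P_0\cap Q$ and then on $P_0\setminus Q$. Stop when $x(P_0)=D$, which happens because $l(P_0)\le D\le u(P_0)$. If we stop in the first stage, then $x(Q)\ge x(P_0)$ by (T2). Otherwise $x(Q)=u(Q)\ge D$. ∎

We next isolate the property of paths that the proof needs.

**Definition 1.** A clutter allows **rerouting** if, for all members $Q_1,Q_2,Q_3$ with $Q_3\subseteq Q_1\cup Q_2$, some member $Q_4$ satisfies
$$\chi_{Q_3}+\chi_{Q_4}\le\chi_{Q_1}+\chi_{Q_2}.$$

A clutter is *binary* if the symmetric difference of any three members contains a member. Standard examples are the $s$-$t$ paths, minimal $s$-$t$ cuts and odd cycles of an undirected graph.

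**Lemma 2.** *Binary clutters and families of directed $s$-$t$ paths allow rerouting.*

*Proof.* The vector $f:=\chi_{Q_1}+\chi_{Q_2}-\chi_{Q_3}$ is nonnegative and integral. It is odd, hence at least $1$, on $Q_1\triangle Q_2\triangle Q_3$. This settles the binary case. For directed paths, $f$ is an $s$-$t$ flow of value one, so its support contains an $s$-$t$ path. ∎

**Lemma 3.** *Suppose that $\mathcal F$ allows rerouting and that $P_0$ meets every minimal transversal exactly once. If $Q_1$ and $Q_2$ are shortest under $x\ge0$, then some shortest member $Q_3$ satisfies $Q_3\cap P_0\subseteq Q_1\cap Q_2$.*

*Proof.* Let $Z:=(Q_1\cup Q_2)\setminus\big(P_0\cap(Q_1\triangle Q_2)\big)$. If $Z$ contains no member, then $E\setminus Z$ contains a minimal transversal $B$. This $B$ meets $Q_1$ inside $P_0\setminus Q_2$ and meets $Q_2$ inside $P_0\setminus Q_1$. So $|B\cap P_0|\ge2$, a contradiction.

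Hence $Z$ contains a member $Q_3$. Rerouting gives a member $Q_4$ with $x(Q_3)+x(Q_4)\le x(Q_1)+x(Q_2)$, so $Q_3$ is shortest. ∎

This leads to the following algorithm.

---

**Algorithm 1.** $x:=\textbf{Raise}(\mathcal F,P_0,l,u,D)$

**Input:** Data satisfying (T1), (T2) and the hypotheses of Lemma 3 on $\mathcal F$ and $P_0$.

**Output:** A solution of $S(\mathcal F)$.

1. Set $x:=l$ on $P_0$ and $x:=u$ on $E\setminus P_0$.
2. **for** each $e\in P_0$, in any order, **do**
3. &emsp; Compute $\rho:=\min\{x(Q):Q\in\mathcal F,\ e\notin Q\}$, where $\min\emptyset:=+\infty$.
4. &emsp; Increase $x(e)$ by $\min\{u(e)-x(e),\ \rho-x(P_0),\ D-x(P_0)\}$.
5. **return** $x$.

---

Let $C^*$ be the optimal value of (RIOVSP) under weighted bottleneck Hamming distance. Define three further least costs over $l\le x\le u$:

- $C_{\rm down}$ for achieving $x(P_0)\le D$;
- $C_{\rm inv}$ for making $P_0$ shortest, which is the bounded (ISP);
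- $C_{\rm up}$ for achieving $x(Q)\ge D$ for all $Q$, which is the optimal value of (MCSPI).

An infeasible problem has value $+\infty$.

**Theorem 4.** *If $\mathcal F$ allows rerouting, the following are equivalent.*

*(a) $h(P_0)=1$.*

*(b) $C^*=\max\{C_{\rm down},C_{\rm inv},C_{\rm up}\}$ for all $w,l,u,c,D$.*

*(c) Whenever $0\le w\le\bar w$, $P_0$ is shortest under $w$, and $w(P_0)\le D\le\min_Q\bar w(Q)$, some $x$ with $w\le x\le\bar w$ makes $P_0$ shortest with length $D$.*

*(d) $P_0$ meets every minimal transversal exactly once.*

*The implication (a) ⇒ (d) holds for every clutter.*

*Proof.* **(a) ⇒ (b).** Let $\lambda$ be the maximum. Clearly $C^*\ge\lambda$, so assume $\lambda<\infty$. The vectors in $[l,u]$ of cost at most $\lambda$ form a box, and this box contains a solution of each of the three problems. The first and third solutions give (T1) for this box, and the second gives (T2). By Lemma 1, $C^*\le\lambda$.

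**(a) ⇒ (c).** The bounds $l:=w$ and $u:=\bar w$ satisfy (T1) and (T2).

**(b) ⇒ (d) and (c) ⇒ (d).** Let $B$ be a minimal transversal. Take $w=l=0$, $\bar w=u=\chi_B$, $c\equiv1$ and $D=1$. Then $C_{\rm down}=C_{\rm inv}=0$ and $C_{\rm up}=1$, and either hypothesis yields a solution $x$ of $S(\mathcal F)$. For each $e\in B$, some member meets $B$ only in $e$, which forces $x(e)=1$. Thus $|P_0\cap B|=x(P_0)=1$. Rerouting has not been used so far.

**(d) ⇒ (a).** Assume (T1) and (T2), and run Algorithm 1. After Line 1, the bounds hold, $P_0$ is shortest and $x(P_0)\le D$. Line 4 preserves these properties. A member that is shortest at some moment stays shortest, since no weight $x(Q)$ grows more than $x(P_0)$.

Suppose that $x(P_0)<D$ at the end. Every $e\in P_0$ with $x(e)<u(e)$ was then stopped by the second term in Line 4, so some shortest member avoids $e$. Repeated use of Lemma 3 gives one shortest member $Q$ that avoids all these elements. If there are none, take $Q:=P_0$. Now
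$$x(P_0)=x(Q)=u(Q)\ge D,$$
a contradiction. Hence $x$ solves $S(\mathcal F)$. ∎

The proof of (a) ⇒ (b) also works under weighted $l_\infty$ norm, whose sublevel sets are boxes.

Statement (c) covers sum-type objectives as well. Suppose that $h(P_0)=1$, that $P_0$ is shortest under $w$, and that $w(P_0)\le D$. Then (RIOVSP) and (MCSPI) have the same optimal value under every measurement that is nondecreasing in each $|x(e)-w(e)|$. One inequality follows from (c), and the other from replacing $x$ by $\max\{x,w\}$.

We now express (d) in terms of the network. Write $P_0=v_0v_1\cdots v_N$ and $e_i:=v_{i-1}v_i$.

**Definition 2.** A **jump** is a path from $v_i$ to $v_j$, where $j\ge i+2$, with no inner node on $P_0$. In a digraph it must be directed. A **cross** is a pair of node-disjoint jumps, from $v_\alpha$ to $v_\gamma$ and from $v_\beta$ to $v_\delta$, with $\alpha<\beta<\gamma<\delta$.

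**Theorem 5.** *For the $s$-$t$ paths of a directed or undirected graph, $h(P_0)=1$ if and only if $P_0$ has no cross.*

*Proof.* By Lemma 2 and Theorem 4, we may replace $h(P_0)=1$ by (d).

**Necessity.** Let $J_1$ from $v_\alpha$ to $v_\gamma$ and $J_2$ from $v_\beta$ to $v_\delta$ form a cross. Put $H:=P_0\cup J_1\cup J_2$ and
$$X:=\{v_0,\dots,v_\alpha\}\cup V(J_1)\cup\{v_{\beta+1},\dots,v_\gamma\}.$$
Then $s\in X$ and $t\notin X$. The only edges of $H$ with exactly one end in $X$ are $e_{\alpha+1},e_{\beta+1},e_{\gamma+1}$. Together with $E\setminus H$, they form a transversal $T$.

The path that follows $P_0$ but takes $J_1$ meets $T$ only in $e_{\gamma+1}$. The one that takes $J_2$ meets $T$ only in $e_{\alpha+1}$. A minimal transversal inside $T$ therefore contains both edges, and (d) fails.

**Sufficiency.** Suppose that a minimal transversal $B$ contains two edges of $P_0$. In $G-B$, let $X$ be the set of nodes reachable from $s$, and let $Y$ be the set of nodes that reach $t$. These sets are disjoint, and by minimality every edge of $B$ has one end in each.

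There are indices $i<j$ with $v_i\in Y$ and $v_j\in X$. Indeed, if $P_0$ traverses one of the two edges from $Y$ to $X$, take its ends. Otherwise take the last node of the earlier edge and the first node of the later one.

Choose an $s$-$v_j$ path $R$ inside $X$ and a $v_i$-$t$ path $R'$ inside $Y$. Say that a jump from $v_\alpha$ to $v_\gamma$ *passes over* $v_m$ if $\alpha<m<\gamma$. A path that starts on $P_0$ before $v_m$, ends on $P_0$ after $v_m$ and avoids $v_m$ contains such a jump, as one sees by cutting it at the nodes of $P_0$.

Among the jumps in $R$ over $v_i$, choose one, from $v_\alpha$ to $v_\gamma$, with $\gamma$ largest. Since $v_\gamma\in X$, the path $R'$ contains a jump over $v_\gamma$, say from $v_\beta$ to $v_\delta$. We have $\beta\ne\alpha$, because $X\cap Y=\emptyset$.

**Case (i):** $\alpha<\beta$. The two jumps form a cross.

**Case (ii):** $\beta<\alpha$. Since $v_\beta\in Y$ and $\beta<j$, the path $R$ contains a jump over $v_\beta$, say from $v_{\alpha'}$ to $v_{\gamma'}$. Again $\gamma'\ne\delta$. If $\gamma'>\delta$, this jump passes over $v_i$ and contradicts the choice of $\gamma$. Hence $\alpha'<\beta<\gamma'<\delta$, and we have a cross. ∎

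In a tree with merged leaves, every jump ends at $t$. So Theorem 5 contains the criterion of [20, 21, 22].

For undirected graphs we can describe all paths without a cross. Add a new edge $st$ to obtain $G^+$, and let $K:=P_0+st$. Suppose that:

- $V=U\cup W$, $V(K)\subseteq U$ and $|U\cap W|\le3$;
- no edge joins $U\setminus W$ to $W\setminus U$;
- some $v\in W\setminus U$ has $|U\cap W|$ paths to $V(K)$ that are disjoint except at $v$.

A *reduction* deletes $W\setminus U$ and joins every two nodes of $U\cap W$. The two paths theorem is due to Jung, Robertson, Seymour, Shiloach and Thomassen. In the form of [12, Theorem 1.3], it says that a cycle $K$ has no two disjoint paths with alternating ends on $K$, otherwise disjoint from $K$, if and only if some sequence of reductions gives a graph that can be drawn in the plane with $K$ bounding a face.

**Corollary 6.** *Let $G$ be undirected and let $P_0$ have at least three edges.*

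1. *$h(P_0)=1$ if and only if $G^+$ can be reduced to a plane graph in which $K$ bounds a face.*
2. *If $G^+$ is 4-connected, then $h(P_0)=1$ if and only if $G^+$ itself has such a drawing.*
3. *If $G$ is a block graph, then $h(P_0)=1$ if and only if $P_0$ uses at most two edges of each block.*

*Proof.* Part 1 combines Theorem 5 with the two paths theorem. In part 2 no reduction is possible, since $K$ has at least four nodes.

For part 3, a cross together with the segment $v_\alpha\cdots v_\delta$ is 2-connected, so it places three edges of $P_0$ in one block. Conversely, blocks are complete, so three edges of $P_0$ in one block give two interlacing chords. ∎

For digraphs, no efficiently testable description exists unless $\mathcal P=\mathcal{NP}$.

**Theorem 7.** *Whether an $s$-$t$ path $P_0$ has $h(P_0)=1$ can be decided in polynomial time in undirected graphs and in acyclic digraphs. In general digraphs the question is coNP-complete, even if $P_0$ has three arcs.*

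*Proof.* For each $\alpha<\beta<\gamma<\delta$, delete the other nodes of $P_0$ and solve a two disjoint paths problem. This takes polynomial time in undirected graphs [16] and in acyclic digraphs [6].

In a general digraph, a cross certifies a negative answer. It is NP-complete to decide whether a digraph with four distinct nodes $s_1,t_1,s_2,t_2$ has node-disjoint $s_1$-$t_1$ and $s_2$-$t_2$ paths [6]. Add three new arcs forming the path $P_0:=s_1s_2t_1t_2$. Its crosses are exactly the required pairs of paths. ∎

Finally, we find all clutters for which the tree criterion works with every prescribed member. We use Gurvich's theorem on read-once functions [8] (see also [11]). It says that every member of a clutter meets every minimal transversal exactly once if and only if the clutter is the family of $s$-$t$ paths of a two-terminal series-parallel graph. Elements in no member are ignored.

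**Corollary 8.** *An arbitrary clutter has $h(\mathcal F)=1$ if and only if it is the family of $s$-$t$ paths of a two-terminal series-parallel graph.*

*Proof.* If $h(\mathcal F)=1$, every member satisfies (d) by the last statement of Theorem 4, and Gurvich's theorem applies. Conversely, such a family satisfies (d) and allows rerouting. ∎

## 3. Solve the problem with several rivals at a time

We prove the upper bound in a setting that includes both paths and cuts.

**Definition 3.** Let $[A\mid b]$ be totally unimodular, with $b\ne0$ and the columns of $A$ indexed by $E$. Let $E^+\subseteq E$ be a set of *one-way* elements. A vector is *admissible* if it is nonnegative on $E^+$. A *route* is an admissible $q\in\{0,\pm1\}^E$ with $Aq=b$. If routes exist, their minimal supports form a **unimodular clutter**.

Node-arc incidence matrices give directed $s$-$t$ paths when $E^+=E$ and undirected ones when $E^+=\emptyset$.

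Let $L:=\{(z,\tau):Az=\tau b\}$. One vector *conforms* to another if each of its nonzero entries has the sign of the corresponding entry of the other. We use the classical decomposition for kernels of totally unimodular matrices [17]. Every vector of $L$ is a nonnegative combination of $\{0,\pm1\}$-vectors of $L$ that conform to it, and every integer vector of $L$ is a sum of such vectors.

**Lemma 9.** *If $f$ is admissible and integral and $Af=rb$ for an integer $r\ge0$, then there are members $Q_1,\dots,Q_r$ with $\sum_j\chi_{Q_j}\le|f|$.*

*Proof.* Write $(f,r)$ as a sum of conforming $\{0,\pm1\}$-vectors of $L$. Exactly $r$ summands have last entry $1$. They give routes whose absolute values sum to at most $|f|$, and the support of each contains a member. ∎

**Theorem 10.** *Let $P_1,\dots,P_k$, where $k\ge1$, be members of a unimodular clutter $\mathcal F$, and let $0\le l\le u$. If the system*
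$$l\le x\le u,\qquad x(P_1)=\dots=x(P_k)=D,\qquad x(Q)\ge D\quad(Q\in\mathcal F)\tag{2}$$
*is unsolvable, it remains so with $\mathcal F$ replaced by some subfamily of at most $k+1$ members. For every $k$, this bound is attained by the paths of an acyclic digraph.*

*Proof.* Let $p_i$ be a route with support $P_i$, and put $p:=\sum_i p_i$ and $\mu:=\sum_i|p_i|$. Call $x$ a *candidate* if it satisfies the bounds and the $k$ equations. Every candidate has $x\cdot\mu=kD$.

Assign an interval to each element:
$$
I_e:=\begin{cases}
(-\infty,u(e)], & \mu(e)=0,\ e\in E^+,\\
[-u(e),u(e)], & \mu(e)=0,\ e\notin E^+,\\
\sigma_e\,[l(e),u(e)], & \mu(e)>0\text{ and all nonzero }p_i(e)\text{ equal }\sigma_e,\\
\{0\}, & \text{both signs occur among the }p_i(e).
\end{cases}
$$

Suppose that an element of the last kind has $l(e)>0$. Lemma 9 applied to $p$ gives $k$ members with
$$\sum_j x(Q_j)\le x\cdot|p|<x\cdot\mu=kD$$
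for every candidate, and we are done. So assume $l(e)=0$ for all such elements.

**Step 1.** There is no row vector $\pi$ such that $\pi b=D$ and $y:=\pi A$ has $y(e)\in I_e$ for all $e$.

Given such a $\pi$, set $x(e):=|y(e)|$ if $\mu(e)>0$, and $x(e):=u(e)$ otherwise. Then $l\le x\le u$ and $x(P_i)=y\cdot p_i=D$. Also $x\cdot|q|\ge y\cdot q=D$ for every route $q$. So $x$ would solve (2).

**Step 2.** By Step 1, the subspace $\{(\pi A,\pi b)\}$ and the polyhedron $\prod_eI_e\times\{D\}$ are disjoint. Farkas' lemma gives $(z,\tau)\in L$ with
$$\sum_{e\in E}\varphi_e(z(e))<\tau D,\qquad\text{where }\varphi_e(\zeta):=\sup_{\eta\in I_e}\eta\zeta.\tag{3}$$
The left side is finite, so $z(e)\ge0$ on every one-way element with $\mu(e)=0$. Both sides of (3) are linear on nonnegative combinations of vectors conforming to $(z,\tau)$. We may therefore assume that $(z,\tau)$ is a $\{0,\pm1\}$-vector.

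**Step 3.** Put $f:=p+z$, so that $Af=(k+\tau)b$. A one-way element with $\mu(e)>0$ has $p(e)\ge1$, so $f$ is admissible. For every candidate $x$ and every $e$,
$$x(e)\,|f(e)|\le x(e)\mu(e)+\varphi_e(z(e)).\tag{4}$$
There are three cases.

- If $\mu(e)=0$, then (4) reads $x(e)|z(e)|\le u(e)|z(e)|$.
- If the signs agree, then $|f(e)|=\mu(e)+\sigma_ez(e)$ and $\sigma_ex(e)\in I_e$.
- If both signs occur, then $|f(e)|\le\mu(e)-1$ and $\varphi_e=0$.

Lemma 9 gives $k+\tau\le k+1$ members $Q_j$, which do not depend on $x$. By (3) and (4), every candidate satisfies
$$\sum_{j=1}^{k+\tau}x(Q_j)\le x\cdot|f|<(k+\tau)D.$$
Hence no candidate has $x(Q_j)\ge D$ for all $j$. When $k+\tau=0$, the inequality shows that there is no candidate.

**Tightness.** Take the directed paths $P_i:=s\,a_i\,a_i'\,t$ for $1\le i\le k$. Add the arcs $sa_1'$, $a_kt$ and $a_ia_{i+1}'$ for $i<k$. Let the arcs $sa_i$ and $a_i't$ range over $[0,1]$, fix all others at $0$, and let $D:=1$.

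Put $\xi_i:=x(sa_i)$, so that $x(a_i't)=1-\xi_i$. There are exactly $k+1$ other $s$-$t$ paths, and their constraints are
$$0\ge\xi_1\ge\xi_2\ge\dots\ge\xi_k\ge1.$$
This chain is unsolvable, and it becomes solvable when any one inequality is dropped. ∎

Theorem 5 and the case $k=1$ of Theorem 10 prove (1).

To go beyond paths we use minors. *Deleting* $e$ from a clutter keeps the members that avoid $e$. *Contracting* $e$ keeps the minimal sets among all $Q\setminus\{e\}$.

**Lemma 11.** *If a clutter $\mathcal F'$ arises from $\mathcal F$ by deletions and contractions, then $h(\mathcal F')\le h(\mathcal F)$.*

*Proof.* Consider one operation and an unsolvable instance on $\mathcal F'$. Put $l(e)=u(e)=D$ for a deletion and $l(e)=u(e)=0$ for a contraction. Lift the prescribed member to the member of $\mathcal F$ it came from. The new instance is unsolvable, so at most $h(\mathcal F)$ of its rival constraints already make it so. Each of these is either automatically true or implied by one rival constraint of $\mathcal F'$. ∎

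**Corollary 12.** *The minimal $s$-$t$ cuts of a directed or undirected graph with an $s$-$t$ path satisfy $h(\mathcal F)\le2$.*

*Proof.* Orient any undirected edges and add an arc $st$. The vectors of node potential differences form the kernel of a fundamental cycle matrix $[A\mid -b]$, whose last column belongs to the new arc. This matrix is totally unimodular, and $b\neq0$.

If $Az=b$, the potential rises by $1$ along every $s$-$t$ path. So the support of $z$ meets every undirected $s$-$t$ path, and its positive part meets every directed one. Conversely, every minimal cut comes from a $0$-$1$ potential.

Thus $E^+=\emptyset$ gives the undirected cuts. For directed cuts, use $[A\mid -A\mid b]$ with all elements one-way, and contract the negated copies. Now apply Theorem 10 and Lemma 11. ∎

For binary clutters, total unimodularity is also necessary. The *port* of a matroid $M$ at an element $e_0$ is the family of sets $C\setminus\{e_0\}$, where $C$ is a circuit through $e_0$. Apart from elements in no member, binary clutters are exactly the ports of connected binary matroids [13, 15]. Deletion and contraction of other elements commute with taking the port. We use Bixby's theorem [1]: every element of a connected binary matroid that is not regular belongs to a minor isomorphic to the Fano matroid $F_7$ or to its dual $F_7^*$.

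**Theorem 13.** *Let $\mathcal F$ be a port of a connected binary matroid $M$ with at least two elements. Then $h(\mathcal F)\le2$ if and only if $M$ is regular.*

*Proof.* **Sufficiency.** Represent $M$ by a totally unimodular matrix $[A\mid b]$, where $b$ is the column of $e_0$. The port is the unimodular clutter with $E^+=\emptyset$, so Theorem 10 applies.

**Necessity.** By Bixby's theorem and Lemma 11, it suffices to show that the ports of $F_7^*$ and $F_7$ need three rivals. The port of $F_7^*$ consists of
$$\{1,2,3\},\quad\{1,2',3'\},\quad\{1',2,3'\},\quad\{1',2',3\}.$$
The port of $F_7$ consists of these sets and the three pairs $\{i,i'\}$.

Take $P_0:=\{1,2,3\}$, $D:=4$ and $x(i)\in[0,2]$. Fix the primed elements at $1$ in the first port and at $2$ in the second. In both cases the nontrivial rival constraints are $x(i)\ge2$ for $i=1,2,3$. Any two are compatible with $x(P_0)=4$, but all three are not. ∎

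In view of Theorem 10, one might expect three rivals to suffice for a flow of value two. Capacities destroy any such bound.

**Theorem 14.** *For every $r\ge1$, there is an acyclic digraph with unit capacities whose clutter of integral $s$-$t$ flows of value two has a member $P_0$ with $|P_0|=2r+4$ and $h(P_0)\ge r$.*

*Proof.* Let $P_0$ be the union of the paths $s\,a\,a'\,t$ and $s\,v_1v_1'\cdots v_rv_r'\,t$. Add the arcs $v_ia'$ and $av_i'$ for all $i$.

A flow of value two uses both arcs out of $s$ and both arcs into $t$. It therefore uses exactly one arc out of $a$ and one arc into $a'$. If it uses $aa'$, it is $P_0$. Otherwise it uses some $v_ia'$ and some $av_j'$. Here $i\le j$, since otherwise $v_j'v_{j+1}$ would carry two units. Call this flow $Q_{ij}$. It omits from $P_0$ the arc $aa'$ and the segment from $v_i$ to $v_j'$.

Fix $x(aa')=r$, $x(av_j')=j$ and $x(v_ia')=r-i$. Let $\xi_i:=x(v_iv_i')$ range over $[0,1]$, fix the remaining arcs at $0$, and take $D:=r+1$. Then $x(P_0)=D$ means $\sum_i\xi_i=1$, and the constraint of $Q_{ij}$ becomes
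$$\xi_i+\dots+\xi_j\le j-i.$$
This is automatic for $i<j$, while $Q_{ii}$ forces $\xi_i=0$. So a subsystem is unsolvable exactly when it contains all $r$ rivals $Q_{ii}$. ∎

For spanning trees, the rival number can be read off from the fundamental cycles.

**Theorem 15.** *Let $\mathcal F$ be the family of spanning trees of a connected loopless graph that is not a tree. For $f\notin P_0$, let $T_f$ be the path in $P_0$ joining the ends of $f$. Then $h(P_0)=\kappa:=\max_f|T_f|$.*

*Proof.* For the lower bound, choose $f$ with $|T_f|=\kappa$. Let the edges of $T_f$ range over $[0,1]$. Fix $f$ and $P_0\setminus T_f$ at $0$ and all other edges at $1$, and take $D:=1$. The only nontrivial rivals are the trees $P_0-e+f$ with $e\in T_f$. Each forces $x(e)=0$, so all $\kappa$ are needed.

For the upper bound, suppose that every subsystem with at most $\kappa$ rivals is solvable. Order the non-tree edges by nondecreasing $u$. For $e\in P_0$, let $f(e)$ be the first edge $f$ with $e\in T_f$. Put $m(e):=\min\{u(e),u(f(e))\}$, or $m(e):=u(e)$ if there is no such edge.

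By Lemma 1, $l\le m$ on $P_0$ and $l(P_0)\le D$. Every $x$ with $l\le x\le m$ on $P_0$ and $x=u$ elsewhere makes $P_0$ a minimum spanning tree. It remains to show that $D\le m(P_0)$.

Split $\{e\in P_0:m(e)<u(e)\}$ into at most $\kappa$ classes $E_j$, on each of which $f(\cdot)$ is injective. If $e\ne e'$ lie in one class and $e\in T_{f(e')}$, then $f(e)$ precedes $f(e')$. The submatrix of the fundamental cycle matrix indexed by $E_j$ and $f(E_j)$ is thus triangular and nonsingular. Hence $Q_j:=(P_0\setminus E_j)\cup f(E_j)$ is a spanning tree.

A solution $x$ of the subsystem with the rivals $Q_j$ satisfies $x(E_j)\le u(f(E_j))=m(E_j)$ for each $j$. On the rest of $P_0$ it satisfies $x\le u=m$. Therefore $D=x(P_0)\le m(P_0)$. ∎

## 4. Examples

**Example 1 (a cross).** Let $P_0=v_0v_1v_2v_3$ be directed, with the further arcs $e_4:=v_0v_2$ and $e_5:=v_1v_3$. Take $D:=6$ and
$$w=l:=(1,1,1,3,3),\qquad u:=(4,1,4,5,5),\qquad c:=(1,1,1,9,9).$$
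The rivals are $Q_1=\{e_4,e_3\}$ and $Q_2=\{e_1,e_5\}$. Here $C_{\rm down}=C_{\rm inv}=0$ and $C_{\rm up}=1$, so the tree criterion accepts cost $1$.

However, every $x$ within the bounds that has cost below $9$ and $x(P_0)=6$ satisfies
$$x(Q_1)+x(Q_2)=x(P_0)-x(e_2)+x(e_4)+x(e_5)=11<12.$$
The vector $(4,1,1,5,5)$ is feasible, so $C^*=9$. Replacing $9$ by a larger cost makes the error arbitrarily large.

**Example 2 (no cross).** Keep $P_0$, but replace $e_4$ and $e_5$ by a new node $a$ with arcs $v_0a$, $v_1a$, $av_2$ and $av_3$, fixed at $3,1,1,3$. This network is not two-terminal series-parallel. All jumps pass through $a$, so $P_0$ has no cross.

Let the arcs of $P_0$ range over $[1,4]$ and take $D:=6$. Conditions (T1) and (T2) hold. Starting from $(1,1,1)$, Algorithm 1 proceeds as follows.

| Arc | $\rho$ | Increase | Weights on $P_0$ |
|---|---|---|---|
| $e_1$ | 5 | 2 | $(3,1,1)$ |
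| $e_2$ | 5 | 0 | $(3,1,1)$ |
| $e_3$ | 6 | 1 | $(3,1,2)$ |

The four rivals end with lengths $6,6,7,7$. The construction used on trees in [21] fills the edges from the root onward. Here it would give $(4,1,1)$ and leave a rival of length $5$. So the tree criterion remains valid even though the tree construction fails.

## 5. Conclusion and further research

The tree criterion for (RIOVSP) is correct for all nonnegative data exactly when the prescribed path has no cross. In that case the bottleneck optimum splits into an inverse problem, an interdiction problem and the shortening of one path. For every other path the rival number is two. Among binary clutters, the bound two for all members characterizes the ports of regular matroids. For flows of value two, Helly's general bound is tight up to a constant factor.

Three questions remain. Directed cuts need not allow rerouting, so Theorem 4 does not say which of them have rival number one. We do not know the exact rival number of a given set of $k\ge2$ prescribed paths, nor what happens when their ends differ. It would also be useful to describe the minor-closed classes of clutters with bounded rival number.
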